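# Uniform First Order Convergence and Lipschitz Stability for Regular Extremals of Higher Order Differential Inclusions with a State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mayer problem for a differential inclusion of any order $k\ge2$, with fixed initial data and smooth state constraints, and its forward difference approximation of step $\delta$. The extremal is assumed regular: the Hamiltonian has a Lipschitz gradient near it and is twice continuously differentiable near contact times, the constraints are independent and initially inactive, and either the problem is convex or a second order sufficient condition holds. For one constraint we prove that the discrete trajectory, its differences up to order $k$ and the discrete adjoint variable converge uniformly at the sharp rate $O(\delta)$. We also prove Lipschitz stability in the uniform norm. No structure is imposed on the contact set, so chattering is allowed. Both results hold for several constraints if those that are flat at the same instant are orthogonal there. Without this condition we obtain the rate $O(\delta)$ in $L^2$. In the convex case the estimates apply to the unique solutions of the discrete primal and dual problems. The main tool is a lattice version of Shadrin's theorem on spline projectors.

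**AMS Subject Classifications:** 49M25, 49K40, 34A60, 49N15, 41A15.

## 1. Introduction

Control problems in mechanics and motion planning often take the form of differential inclusions of second or higher order. They are usually solved by replacing derivatives with differences. In the paper [13] Mahmudov computes, by infimal convolution, the dual of such a difference problem for a convex second order inclusion. He observes that the Pascal triangle organizes the computation in any order, and he reaches the continuous dual by a formal limit. The third order case is treated in [14]. These works leave open whether the discrete primal and dual solutions converge, and how fast.

The question is delicate when the position is restricted. For an inclusion of order $k$ this is a state constraint of order $k$, and its multiplier is a measure. Robbins [16] showed that for $k=3$ an optimal trajectory may reach a boundary arc through infinitely many touch points. A theory for all orders therefore cannot assume finitely many junctions.

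The papers [1,15] estimate the Euler approximation of the set of feasible trajectories. For optimal controls under first order state constraints, Dontchev and Hager [10] obtained the rates $\delta$ in $L^2$ and $\delta^{2/3}$ in $L^\infty$, and Bonnans and Festa [3] obtained order one in $L^\infty$. Stability under perturbations is Lipschitz in $L^2$ and Hölder in $L^\infty$ for first order constraints [9] and for a second order constraint [11]. The paper [4] treats any order, but assumes finitely many junctions. To our knowledge, for $k\ge2$ neither a uniform first order error estimate for the highest derivative nor uniform Lipschitz stability was known without assumptions on the contact set.

In the present work both are proved for every $k\ge2$, for a regular extremal (Definition 2.2) with one constraint. Several constraints are covered under an orthogonality condition (Definition 2.3). Strict complementarity is not needed. Bang-bang switchings, singular arcs and terminal constraints are not covered.

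The starting point is that the Pascal triangle turns the discrete multiplier into a discrete spline whose knots are contact points. Since these points are unknown, we need estimates independent of the knots. Shadrin's solution of de Boor's problem [18] supplies them. His theorem was used in a related way by Lebair and Shen [12] in shape constrained regression. We also borrow the use of primitives of the multiplier from [9,11], a homotopy of discrete problems from [3], and the viewpoint of strong regularity from [17].

The paper is arranged as follows.

In *Section 2* we state the problems, the assumptions and the results quoted from spline theory.

In *Section 3* we transfer Shadrin's theorem to the lattice and deduce a sign inequality that replaces the maximum principle.

In *Section 4* we show that an arbitrary contact set can be moved onto the grid at cost $O(\delta)$, and we prove stability estimates independent of the step.

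In *Section 5* we prove the main theorems and give examples.

## 2. Auxiliary Facts and Problem Statement

Fix $k\ge2$ and write $Jx=(x,x',\dots,x^{(k-1)})$. Let $F(\cdot,t):\mathbb R^{kn}\rightrightarrows\mathbb R^n$ have closed convex values, with Hamiltonian
$$H(z,p,t)=\sup\{\langle w,p\rangle:w\in F(z,t)\},\qquad z=(z_0,\dots,z_{k-1}).$$
Let $\varphi\in C^2(\mathbb R^{kn})$ and $g_\alpha\in C^{k+1}(\mathbb R^n\times[0,1])$, $\alpha=1,\dots,m$. The gradient $\nabla g_\alpha$ is taken in $x$. We consider
$$(P_C)\qquad \inf\varphi(Jx(1)),\quad x^{(k)}\in F(Jx,t)\ \text{a.e. on }[0,1],\quad g_\alpha(x(t),t)\le0,\quad Jx(0)=\zeta. \tag{1}$$
The problem is *convex* if $\varphi$, all $g_\alpha(\cdot,t)$ and all graphs of $F(\cdot,t)$ are convex.

Put $\delta=1/N$, $t_i=i\delta$, $M=N-k$, $\Delta x_i=(x_{i+1}-x_i)/\delta$ and $Jx_i=(x_i,\dots,\Delta^{k-1}x_i)$. The discrete-approximate problem is
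$$(P_{DA})\qquad \inf\varphi(Jx_{M+1}),\quad \Delta^kx_i\in F(Jx_i,t_i),\quad g_\alpha(x_j,t_j)\le0,\quad Jx_0=\zeta, \tag{2}$$
where $0\le i\le M$ and $0\le j\le N$. For $k=2$ this is the scheme of [13].

We write $\|x\|_{l,\infty}$ for the largest supremum norm of the derivatives of orders $0,\dots,l$, or of the differences for a grid function. On the grid, $\|v\|_2^2=\delta\sum_i|v_i|^2$. Functions are identified with their restrictions to the grid.

We write the Euler–Lagrange conditions with a perturbation $\sigma=(a,b,r)$, measured by
$$\|\sigma\|=\|a\|_\infty+\|b\|_\infty+\|r\|_{k,\infty}.$$
Here $a$ shifts the velocity set, $b$ tilts the cost and $r$ moves the constraints. The unknowns are $x\in C^k$, a continuous $p$ and finite measures $\mu_\alpha$:

$(a)$ $\ x^{(k)}=H_p(Jx,p,t)+a$ and $Jx(0)=\zeta$;

$(b)$ for every $\eta\in W^{k,1}$ with $J\eta(0)=0$,
$$\int_0^1\big[\langle p-b,\eta^{(k)}\rangle-\langle H_z(Jx,p,t),J\eta\rangle\big]dt+\langle\nabla\varphi(Jx(1)),J\eta(1)\rangle+\sum_\alpha\int\langle\nabla g_\alpha(x,t),\eta\rangle\,d\mu_\alpha=0;$$

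$(c)$ $\ y_\alpha:=r_\alpha-g_\alpha(x,t)\ge0$, $\ \mu_\alpha\ge0$ and $\int y_\alpha\,d\mu_\alpha=0$.

The discrete conditions $(a_\delta)$–$(c_\delta)$ are obtained by replacing derivatives with differences, $\int dt$ with $\delta\sum_{i=0}^M$, $\int d\mu_\alpha$ with $\sum_{j=0}^N\mu_{\alpha j}$, and the terminal jet with the jet at index $M+1$. For $k=2$, the dual variables of [13] are $x^*=p$ and $v^*=H_{z_1}$.

**Definition 2.1.** An *extremal* is a solution of these conditions with $\sigma=0$.

Fix an extremal $(\tilde x,\tilde p,\tilde\mu)$ of $(P_C)$. Put $\tilde y_\alpha=-g_\alpha(\tilde x,t)$ and $I(\tau)=\{\alpha:\tilde y_\alpha(\tau)=0\}$.

**Definition 2.2.** The extremal is *regular* if the following hold, with derivatives evaluated along it.

**(i)** In a tube around the curve $(J\tilde x(t),\tilde p(t),t)$, the function $H$ is finite and differentiable in $(z,p)$. This gradient is Lipschitz in $(z,p,t)$.

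**(ii)** $I(0)=\varnothing$. If $I(\tau)\ne\varnothing$, the Hessian of $H$ in $(z,p)$ exists and is continuous near $(J\tilde x(\tau),\tilde p(\tau),\tau)$, and the matrix
$$\Gamma_{\alpha\beta}(\tau)=\langle\nabla g_\alpha,H_{pp}\nabla g_\beta\rangle,\qquad\alpha,\beta\in I(\tau),$$
is positive definite.

**(iii)** Either the problem is convex, or the Hessian exists and is continuous in the whole tube and
$$\int_0^1\big[|v|^2-\langle H_{zz}J\eta,J\eta\rangle\big]dt+\langle\nabla^2\varphi\,J\eta(1),J\eta(1)\rangle+\sum_\alpha\int\langle\nabla^2g_\alpha\eta,\eta\rangle\,d\tilde\mu_\alpha>0 \tag{3}$$
whenever $0\ne v\in L^2$, $\ \eta^{(k)}=H_{pz}J\eta+H_{pp}^{1/2}v$, $\ J\eta(0)=0$, and $\langle\nabla g_\alpha,\eta\rangle=0$ on $\operatorname{supp}\tilde\mu_\alpha$ for all $\alpha$.

Condition (ii) is the usual independence condition. Inequality (3) is a Hamiltonian form of the second order condition used in [11].

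**Definition 2.3.** Constraint $\alpha$ is *flat* at $\tau$ if $\tilde y_\alpha^{(l)}(\tau)=0$ for $l=0,\dots,k$. The *orthogonality condition* holds if $\Gamma_{\alpha\beta}(\tau)=0$ whenever two distinct constraints $\alpha,\beta$ are flat at the same $\tau$.

This condition is void if at most one constraint is flat at each instant, in particular if $m=1$.

**Remark 2.1.** A running cost $L$, convex in $x^{(k)}$, is included by adding a scalar component with $x_0^{(k)}\ge L$ and adding $x_0^{(k-1)}(1)$ to $\varphi$. The matrix $H_{pp}$ may be singular, so there may be fewer controls than equations.

A *spline* will mean a $C^{k-2}$ piecewise polynomial of degree less than $k$. We use three theorems whose constants depend only on $k$.

**(F1)** [18] On any compact interval and for any finite set of knots, the $L^2$-orthogonal projector onto the splines has $L^\infty$ norm at most $C$.

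**(F2)** (Favard; see [5].) Data at $k+1$ or more points, finite in number, have an interpolant $\psi$ such that $\|\psi^{(k)}\|_\infty$ is at most $C$ times the largest modulus of their $k$th divided differences at consecutive points.

**(F3)** [8, Ch. 5] For a strictly increasing bi-infinite knot sequence tending to $\pm\infty$, the $L^2$-normalized B-splines form a Riesz basis of the square integrable splines, with bounds $C^{-1}$ and $C$.

By (F2), data in $[0,1]$ whose consecutive divided differences of orders $0,\dots,k$ are bounded by $1$ have an interpolant with $\|\psi\|_{k,\infty}\le C$. Indeed, Rolle's theorem bounds each lower derivative at one point. If there are at most $k$ points, one takes Newton's polynomial. Recall also that a divided difference on a subset of the nodes is a convex combination of those of the same order at consecutive nodes in the same range.

## 3. Discrete Splines and the Pascal Triangle

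We first work on $\mathbb Z$. Let $\Delta^*s_j=(s_{j-1}-s_j)/\delta$ be the adjoint of $\Delta$.

**Lemma 3.1.** *For a finite set $\Lambda\subset\mathbb Z$, let $Q_\Lambda$ be the orthogonal projector of $\ell^2(\mathbb Z)$ onto $\{\Delta^ke:\operatorname{supp}e\subset\Lambda\}$. Then $\|Q_\Lambda f\|_\infty\le C\|f\|_\infty$, where $C$ depends only on $k$.*

*Proof.* We may take $\delta=1$ and $\|f\|_\infty=1$. Let $B_i$ be the B-spline with knots $i,\dots,i+k$ and integral one. Then $\sum_iB_i=1$ and $\Delta^k\psi(i)=\int\psi^{(k)}B_i$. The jump at $j$ of the $(k-1)$th derivative of $\sum c_iB_i$ is $(-1)^k\Delta^{*k}c_j$.

Let $\mathcal W$ be a finite interval of integers containing $j-k,\dots,j$ for every $j\in\Lambda$. Then $Q_\Lambda f$ depends only on $f|_{\mathcal W}$. Let $I$ be a compact interval with integer ends containing the $3k$-neighbourhood of $\mathcal W$. By (F2) there is $\psi$ with $\Delta^k\psi=f$ on $\mathcal W$ and $\|\psi^{(k)}\|_\infty\le C$.

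Let $\omega$ be the projection of $\psi^{(k)}$ onto the splines on $I$ with knots in $\mathbb Z\setminus\Lambda$. By (F1), $\|\omega\|_\infty\le C$. Write $\omega=\sum c_iB_i$ on $I$. Local linear independence of the $B_i$ gives $|c_i|\le C$. Also $\Delta^{*k}c=0$ on $\Lambda$, so $Q_\Lambda(c1_{\mathcal W})=0$.

By orthogonality, the sequence
$$u_j=\int_I\frac{(j-t)_+^{k-1}}{(k-1)!}\,(\psi^{(k)}-\omega)(t)\,dt$$
vanishes outside $\Lambda$. On $\mathcal W$ we have $\Delta^ku_i=f_i-\int\omega B_i$. Hence
$$Q_\Lambda f=\Delta^ku+Q_\Lambda\varrho,\qquad \varrho_i=\Big(\int\omega B_i-c_i\Big)1_{\mathcal W}(i).$$
Both $\Delta^ku$ and $\varrho$ are bounded by $C$. It remains to bound the projection of $\varrho$ onto $\ker Q_\Lambda$.

Enumerate $\mathbb Z\setminus\Lambda$ increasingly as $(n_q)$, and call $[n_q,n_{q+1})$ a block. On each block $c$ is a bounded polynomial of degree less than $k$, so its variation there is at most $C$. The number $\int\omega B_i$ is an average of the $c_l$ with $|l-i|<k$. Therefore $|\varrho_i|\le\sum_{|l-i|<k}|\Delta c_l|$, and the sum of $|\varrho_i|$ over any block is at most $C$, whatever its length.

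Expand the normalized B-splines with knots $(n_q)$ in the $B_i$, and let $\beta^q$ be their coefficient sequences. By (F3), applied to both knot sequences, the $\beta^q$ form a Riesz basis of $\ker Q_\Lambda$ with uniform bounds. Each $\beta^q$ is supported in $[n_q,n_{q+k})$, and $\|\beta^q\|_\infty\le\|\beta^q\|_{\ell^2}\le C$. Thus $|\langle\varrho,\beta^q\rangle|\le C$.

We finish with Demko's argument [7]. The Gram matrix $G$ of the $\beta^q$ has bandwidth at most $k$ and spectrum in $[C^{-1},C]$. The matrix $(\mathrm{Id}-G/C)^l$ has bandwidth at most $kl$ and $\ell^2$ norm at most $(1-C^{-2})^l$. Summing the Neumann series bounds $G^{-1}$ on $\ell^\infty$. So the projection of $\varrho$ has bounded coefficients in the basis $\beta^q$. At most $k$ of these sequences are nonzero at any index, and the lemma follows. □

**Theorem 3.1.** *There is a constant $C_k$, depending only on $k$, with the following property. If $e,s$ are finitely supported real sequences and $e_j\,\Delta^{*k}s_j\le0$ for all $j$, then*
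$$\|s\|_\infty\le C_k\|\Delta^ke-s\|_\infty .$$

*Proof.* Put $f=\Delta^ke-s$, $\Lambda=\operatorname{supp}e$ and $V_j=-\Delta^{*k}s_j/e_j\ge0$ for $j\in\Lambda$. Then $e$ is the unique minimizer of
$$\sum_i(\Delta^ku_i-f_i)^2+\sum_{j\in\Lambda}V_ju_j^2,\qquad\operatorname{supp}u\subset\Lambda.$$
Allow also $V_j=\infty$, meaning $u_j=0$, and fix all weights except $V_j$. The minimizer with $u_j$ prescribed is an affine function of $u_j$. The optimal $u_j$ lies between $0$ and its value for $V_j=0$. Hence the minimizer lies on the segment joining those for $V_j=0$ and $V_j=\infty$ (compare [2]).

Repeating this for every $j$ shows that $\Delta^ke$ is a convex combination of the sequences $Q_{\Lambda'}f$, $\Lambda'\subset\Lambda$. Lemma 3.1 bounds $\Delta^ke$, and hence $s=\Delta^ke-f$. □

We return to the finite grid. For $0\le i\le M$ put $E^i_j=\delta^{k-1}\binom{j-i-1}{k-1}$ if $j>i$, and $E^i_j=0$ otherwise. Pascal's rule gives $JE^i_j=0$ for $j\le i$, and
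$$\Delta^lE^i_j=\delta^{k-1-l}\binom{j-i-1}{k-1-l}\quad(j>i,\ l<k),\qquad \Delta^kE^i_j=\delta^{-1}1_{\{j=i\}}. \tag{4}$$
In particular $\|E^i\|_{k-1,\infty}\le1$. For a signed measure $\nu$ on the nodes, define the discrete spline $(K\nu)_i=\sum_jE^i_j\nu_j$. The $E^i$ form a basis of the grid functions with zero initial jet, so
$$\sum_j\nu_j\eta_j=\delta\sum_i(K\nu)_i\,\Delta^k\eta_i\qquad\text{if }J\eta_0=0. \tag{5}$$

**Proposition 3.1.** *For all grid functions $h,\eta$ and all $\nu$,*
$$|\Delta^k(h\eta)_i-h_{i+k}\Delta^k\eta_i|\le C\|h\|_{k,\infty}|J\eta_i|, \tag{6}$$
$$|K(h\nu)_i-h_{i+k}(K\nu)_i|\le C\|h\|_{k,\infty}\,\delta\sum_{l>i}|(K\nu)_l|. \tag{7}$$

*Proof.* The Leibniz formula $\Delta^k(h\eta)_i=\sum_l\binom kl\Delta^l\eta_i\,\Delta^{k-l}h_{i+l}$ gives (6). For (7), apply (5) to $hE^i$ and use (4) and (6). □

## 4. Consistency and Stability of the Discrete-approximate Problem

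Sampling an extremal destroys complementarity, because contact points need not be nodes. The next lemma repairs this. Let $D_j=[t_j-\delta/2,t_j+\delta/2)\cap[0,1]$.

**Lemma 4.1.** *Let $y\in W^{k+1,\infty}[0,1]$ and $y\ge0$. There is a grid function $\hat y\ge0$ such that $\hat y_j=0$ whenever $y$ has a zero in $D_j$, and*
$$\|\hat y-y\|_{k,\infty}\le C\delta\|y\|_{k+1,\infty},$$
*where $C$ depends only on $k$.*

*Proof.* Put $Y=\|y\|_{k+1,\infty}$. Let $Z$ be the set of $j$ such that $D_j$ contains a zero of $y$. Let $\tau_j(0)$ be such a zero for $j\in Z$, and $\tau_j(0)=t_j$ otherwise. For $\theta\in[0,1]$ set
$$\tau_j(\theta)=(1-\theta)\tau_j(0)+\theta t_j\in D_j.$$
These points are distinct and $|\dot\tau_j|\le\delta$. Since $k\ge2$, any $k+1$ of them span an interval of length at least $\delta$.

Let $\lambda(\theta)$ be the least value of $\|u\|_{k,\infty}$ over functions $u$ on $[0,1]$ such that $(y+u)(\tau_j(\theta))\ge0$ for all $j$, with equality for $j\in Z$. Polynomial interpolation shows that $\lambda$ is finite. By the Arzelà–Ascoli theorem the minimum is attained and $\lambda$ is lower semicontinuous. Clearly $\lambda(0)=0$.

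Fix $\theta<1$ and a minimizer $u$. Put $w=y+u$ and $Z'=\{j:w(\tau_j)=0\}\supset Z$. Consider the data $f_j=-w'(\tau_j)\dot\tau_j$, $j\in Z'$. Since $w$ vanishes at these points, for $j_0<\dots<j_l$ in $Z'$ we have
$$[\tau_{j_0},\dots,\tau_{j_l}]f=-\sum_{q=0}^l\dot\tau_{j_q}\,[\tau_{j_0},\dots,\tau_{j_q},\tau_{j_q},\dots,\tau_{j_l}]w .$$
If $l<k$, each divided difference on the right has modulus at most $Y+\lambda$. If $l=k$, its modulus is at most $Y+2\lambda/\delta$. Here the part due to $u$ is estimated by the recurrence formula with respect to the two extreme nodes. Thus (F2) provides an interpolant $\psi$ of $f$ with
$$\|\psi\|_{k,\infty}\le C(\delta Y+\lambda(\theta)).$$

As $h\downarrow0$, the value of $w+h\psi$ at $\tau_j(\theta+h)$ is $o(h)$ for $j\in Z'$, and it has a positive limit for $j\notin Z'$. Subtracting an interpolation polynomial of norm $o(h)$ restores the equalities. Hence
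$$\lambda(\theta+h)\le\lambda(\theta)+Ch(\delta Y+\lambda(\theta))+o(h).$$
For $\kappa>0$, the inequality $\lambda(\theta)\le(\delta Y+\kappa)(e^{C\theta}-1)$ therefore persists to the right of any point where it holds. It passes to limits from the left by lower semicontinuity. Letting $\kappa\to0$ gives $\lambda(1)\le e^C\delta Y$. Take $\hat y=y+u$, where $u$ is a minimizer for $\theta=1$. □

**Proposition 4.1.** *Let $(x,p,\mu)$ solve $(a)$–$(c)$ inside the tube of Definition 2.2(i), with $a,b$ Lipschitz and $r\in W^{k+1,\infty}$. Then $p$ is Lipschitz and $x\in W^{k+1,\infty}$. For small $\delta$, conditions $(a_\delta)$–$(c_\delta)$ have a solution $(\hat x,\hat p,\hat\mu)$, with a perturbation $\hat\sigma$, such that*
$$\hat p_i=p(t_i),\qquad\hat\mu_{\alpha j}=\mu_\alpha(D_j),\qquad\|\hat x-x\|_{k,\infty}+\|\hat\sigma-\sigma\|=O(\delta).$$

*Proof.* Put $\kappa_l(u)=u^{k-1-l}/(k-1-l)!$. Condition $(b)$ is equivalent to
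$$(p-b)(t)=\sum_{l<k}\Big[\int_t^1\kappa_l(\tau-t)H_{z_l}\,d\tau-\kappa_l(1-t)\varphi_{z_l}\Big]-\sum_\alpha\int_{(t,1]}\kappa_0(\tau-t)\nabla g_\alpha\,d\mu_\alpha(\tau). \tag{8}$$
Since $k\ge2$, this shows that $p$ is Lipschitz. By $(a)$, so is $x^{(k)}$. Hence $y_\alpha\in W^{k+1,\infty}$. Testing with the $E^i$ shows that $(b_\delta)$ is equivalent to
$$p_i-b_i=\sum_{l<k}\Big[\delta\sum_{j=i+1}^M\Delta^lE^i_j\,H_{z_l}-\Delta^lE^i_{M+1}\,\varphi_{z_l}\Big]-\sum_{\alpha,j}E^i_j\,\nabla g_\alpha\,\mu_{\alpha j}. \tag{9}$$

Let $\hat x=x+P$, where $P$ is the polynomial of degree less than $k$ that gives $J\hat x_0=\zeta$. Its coefficients are $O(\delta)$. Take $\hat y_\alpha$ from Lemma 4.1 and put $\hat r_\alpha=\hat y_\alpha+g_\alpha(\hat x,t)$. Then $(c_\delta)$ holds and $\|\hat r-r\|_{k,\infty}=O(\delta)$.

Define $\hat a$ and $\hat b$ by $(a_\delta)$ and (9). Since $\Delta^l\hat x_i=x^{(l)}(t_i)+O(\delta)$ for $l\le k$, we have $\hat a-a=O(\delta)$. By (4), the kernels in (9) differ from those in (8) by $O(\delta)$. The integrands are Lipschitz, and $\hat\mu$ moves mass by at most $\delta$. Hence $\hat b-b=O(\delta)$. □

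From now on the extremal is regular, and hats denote the triple constructed from it. Thus $\|\hat\sigma\|\le C\delta$. Put
$$\operatorname{dist}(x,p)=\|x-\tilde x\|_{k,\infty}+\|p-\tilde p\|_\infty .$$
A solution of $(a_\delta)$–$(c_\delta)$ is called *near* if $\operatorname{dist}(x,p)\le\varepsilon$ and $\|\sigma\|\le\varepsilon$. We always take $\varepsilon$ sufficiently small and then $\delta$ sufficiently small. The constants $C$ depend on neither.

Consider two near solutions and write
$$\xi=x^1-x^2,\quad\pi=p^1-p^2,\quad\nu=\mu^1-\mu^2,\quad e=y^1-y^2,\quad s_\alpha=K\nu_\alpha.$$
Let $(a,b,r)=\sigma^1-\sigma^2$ and $d=\|\sigma^1-\sigma^2\|$. By the mean value theorem [6, Prop. 2.6.5],
$$H_z^1-H_z^2=S_iJ\xi_i+A_i^{T}\pi_i,\qquad H_p^1-H_p^2=A_iJ\xi_i+R_i\pi_i .$$
The symmetric block matrix here lies in the convex hull of the generalized Hessians along the segment. Its blocks are bounded and $R_i\ge0$. In the convex case $S_i\le0$. Let $\Phi$ be the mean Hessian of $\varphi$ along the corresponding segment, and put $v_i=R_i^{1/2}\pi_i$.

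With the derivatives of $g_\alpha$ evaluated at $(x^2_j+\theta\xi_j,t_j)$, define
$$c_{\alpha j}=\int_0^1\nabla g_\alpha\,d\theta,\qquad G^1_{\alpha j}=\int_0^1\theta\,\nabla^2g_\alpha\,d\theta,\qquad G^2_{\alpha j}=\int_0^1(1-\theta)\nabla^2g_\alpha\,d\theta.$$
Interpolating $x^1,x^2$ by (F2) and using the chain rule gives $\|c_\alpha\|_{k,\infty}\le C$. The same argument gives $\|y^1-\tilde y\|_{k,\infty}\le C\varepsilon$, and likewise for $y^2$. Set
$$\mathcal B(\xi,\eta)=\langle\Phi J\xi_{M+1},J\eta_{M+1}\rangle-\delta\sum_i\langle S_iJ\xi_i,J\eta_i\rangle+\sum_{\alpha,j}\langle(\mu^1_{\alpha j}G^1_{\alpha j}+\mu^2_{\alpha j}G^2_{\alpha j})\xi_j,\eta_j\rangle .$$
Subtracting the two systems, we obtain for all $\eta$ with $J\eta_0=0$
$$\Delta^k\xi_i=A_iJ\xi_i+R_i\pi_i+a_i,\qquad J\xi_0=0, \tag{10}$$
$$\delta\sum_i\big[\langle\pi_i,\Delta^k\eta_i-A_iJ\eta_i\rangle-\langle b_i,\Delta^k\eta_i\rangle\big]+\mathcal B(\xi,\eta)+\sum_{\alpha,j}\nu_{\alpha j}\langle c_{\alpha j},\eta_j\rangle=0, \tag{11}$$
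$$e_\alpha=r_\alpha-\langle c_\alpha,\xi\rangle,\qquad \nu_{\alpha j}e_{\alpha j}=-\mu^1_{\alpha j}y^2_{\alpha j}-\mu^2_{\alpha j}y^1_{\alpha j}\le0. \tag{12}$$
Both multipliers vanish on a fixed neighbourhood of $t=0$. Applying (5) after a cutoff there gives, for every grid function $h$,
$$\Big|\sum_j\nu_{\alpha j}h_j\Big|\le C\|s\|_2\|h\|_{k,\infty}. \tag{13}$$

**Lemma 4.2.** *The multiplier of a near solution has mass at most $C$ and satisfies $\|K(\mu-\hat\mu)\|_\infty\le C\varepsilon$. For two near solutions, with $T_i=\delta\sum_{l>i}(|\pi_l|+|s_l|)$,*
$$\Big|\pi_i+\sum_\beta c_{\beta,i+k}s_{\beta i}\Big|\le C(T_i+\|\xi\|_{k-1,\infty}+d), \tag{14}$$
$$|\pi_i|+|s_i|\le C(|v_i|+\|v\|_2+\|\xi\|_{k-1,\infty}+d). \tag{15}$$

*Proof.* Let $\mathfrak m$ be the total mass of $\mu^1+\mu^2$. We first prove both inequalities with an extra factor $1+\mathfrak m$ before $\|\xi\|_{k-1,\infty}$. In this form, (14) follows by testing (11) with $E^i$ times a unit vector and using (4) and (7).

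Put $\Gamma^i_{\alpha\beta}=\langle c_{\alpha,i+k},R_ic_{\beta,i+k}\rangle$. By (ii) and a finite covering of $[0,1]$, there is a fixed $h>0$ such that each $i$ has an index set $I_i$ with two properties. The restriction of $\Gamma^i$ to $I_i$ is uniformly positive definite. For $\beta\notin I_i$, constraint $\beta$ is inactive at all nodes of $[t_i,t_i+2h]$ for both solutions.

Let $\beta\notin I_i$. If $t_i+2h\ge1$, then $s_{\beta i}=0$. Otherwise $s_\beta$ is a polynomial of degree less than $k$ on $[t_i,t_i+h]$. In either case $|s_{\beta i}|\le CT_i$.

For $\alpha\in I_i$, take the inner product of the vector in (14) with $R_ic_{\alpha,i+k}$, and invert $\Gamma^i$ on $I_i$. This bounds the remaining components of $s_i$, and (14) then bounds $\pi_i$:
$$|\pi_i|+|s_i|\le C\big(|v_i|+T_i+(1+\mathfrak m)\|\xi\|_{k-1,\infty}+d\big).$$
The backward Gronwall inequality gives (15) with the extra factor.

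Now take the hatted triple as the second solution. Then $\|s\|_\infty\le C\varepsilon(1+\mathfrak m)$. Applying (13) to the constant function $1$ gives $\mathfrak m\le C+C\varepsilon(1+\mathfrak m)$. Hence $\mathfrak m\le C$, and all assertions follow. □

**Lemma 4.3.** *There are $\gamma,\rho,\kappa>0$ such that the following holds for any two near solutions. If $R_i'\ge0$, $|R'_i-R_i|\le\kappa$, $\ \Delta^k\eta_i=A_iJ\eta_i+(R_i')^{1/2}u_i$ and $J\eta_0=0$, then*
$$\|u\|_2^2+\mathcal B(\eta,\eta)+\rho\sum_{\alpha,j}\mu^1_{\alpha j}\langle c_{\alpha j},\eta_j\rangle^2\ge\gamma\|u\|_2^2. \tag{16}$$

*Proof.* In the convex case $\mathcal B(\eta,\eta)\ge0$. In the other case, suppose (16) fails along a sequence with $\varepsilon,\delta,\gamma,\kappa\to0$, $\rho\to\infty$ and $\|u\|_2=1$.

The coefficients converge uniformly to their values along the extremal, with $G^1_\alpha,G^2_\alpha\to\frac12\nabla^2g_\alpha$. By Lemma 4.2 and (13), both multipliers converge weakly* to $\tilde\mu$. Along a subsequence, the step functions $u$ converge weakly in $L^2$ to some $\bar u$ of norm at most one. The jets of $\eta$ then converge uniformly to those of the corresponding solution $\bar\eta$ of the equation in (iii).

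Since $\mathcal B(\eta,\eta)$ is bounded and $\rho\to\infty$, we get $\langle\nabla g_\alpha,\bar\eta\rangle=0$ on $\operatorname{supp}\tilde\mu_\alpha$. Moreover $1+\lim\mathcal B(\eta,\eta)\le0$. Thus $\bar u\ne0$ and the left side of (3) is nonpositive, a contradiction. □

**Proposition 4.2.** *Any two near solutions satisfy*
$$\|\xi\|_{k-1,\infty}+\|\Delta^k\xi\|_2+\|\pi\|_2+\|s\|_2\le Cd. \tag{17}$$

*Proof.* By (10), Gronwall's inequality and (15), the left side is at most $C(\|v\|_2+d)$. Test (11) with $\xi$ and use (10), (12) and (13):
$$\|v\|_2^2+\mathcal B(\xi,\xi)+\sum\mu^1y^2+\sum\mu^2y^1\le Cd(\|v\|_2+d).$$
Let $\eta$ solve (10) without the term $a$. Then $\|\xi-\eta\|_{k-1,\infty}\le Cd$, so we may replace $\mathcal B(\xi,\xi)$ by $\mathcal B(\eta,\eta)$.

On the support of $\mu^1$ we have $e=-y^2$. Hence
$$\sum\mu^1\langle c,\eta\rangle^2\le2\sum\mu^1e^2+Cd^2\le C\varepsilon\sum\mu^1y^2+Cd^2.$$
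For small $\varepsilon$, inequality (16) now gives $\gamma\|v\|_2^2\le Cd(\|v\|_2+d)$. Thus $\|v\|_2\le Cd$. □

**Proposition 4.3.** *Assume the orthogonality condition. If two near solutions satisfy $\nu_{\alpha j}=0$ whenever $y^1_{\alpha j}>0$, then*
$$\|\xi\|_{k,\infty}+\|\pi\|_\infty+\|s\|_\infty\le Cd.$$

*Proof.* By (14) and (17), $\pi_i=-\sum_\beta c_{\beta,i+k}s_{\beta i}+O(d)$. In view of (10), it suffices to bound $s$. From (6), (10) and (12),
$$\|e\|_{k-1,\infty}\le Cd,\qquad\Delta^ke_{\alpha i}=\sum_\beta\Gamma^i_{\alpha\beta}s_{\beta i}+O(d). \tag{18}$$

Fix $\tau\in[0,1]$ and a small open interval $\mathcal O\ni\tau$. Take a smooth $\chi\ge0$ supported in $\mathcal O$ and equal to one near $\tau$. These choices will depend only on the extremal. By compactness, it suffices to prove
$$X_\alpha:=\max_i|\chi(t_{i+k})s_{\alpha i}|\le Cd.$$
By (7) and (17),
$$K(\chi\nu_\alpha)_i=\chi(t_{i+k})s_{\alpha i}+O(d). \tag{19}$$

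*Constraints that are not flat at $\tau$.* For some $l\le k$, the derivative $\tilde y_\alpha^{(l)}$ is bounded away from zero on $\mathcal O\cap[0,1]$. Then $\Delta^ly^1_\alpha$ has a strict constant sign there. So $y^1_\alpha$ has at most $l$ zeros at nodes of $\mathcal O$, and $\chi\nu_\alpha$ has at most $k$ atoms.

Let $P$ be the polynomial of least degree interpolating $E^i$ at these atoms. Its Newton coefficients are divided differences of order less than $k$, so they are bounded by (4). By (13) and (17),
$$|K(\chi\nu_\alpha)_i|=\Big|\sum_j\nu_{\alpha j}\chi(t_j)P(t_j)\Big|\le Cd.$$
Hence $X_\alpha\le Cd$.

*Constraints that are flat at $\tau$.* Here $\tau>0$, and we take $\mathcal O\subset(\tau/2,2)$. Extend $e_\alpha$ beyond $j=N$ by setting $\Delta^ke_{\alpha i}=0$ for $i>M$. Its jets remain $O(d)$ on $[0,2]$. Put $\gamma_\alpha=\Gamma_{\alpha\alpha}(\tau)>0$, and define on $\mathbb Z$
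$$u=\chi e_\alpha,\qquad w=\gamma_\alpha K(\chi\nu_\alpha),$$
with $w=0$ outside $0\le i\le M$.

We have $u_j=0$ for $j<k$. For $j\ge k$, identity (5) gives $\delta\Delta^{*k}w_j=\gamma_\alpha\chi(t_j)\nu_{\alpha j}$, where $\nu_{\alpha j}=0$ for $j>N$. By (12), Theorem 3.1 applies to $u$ and $w$. Together with (6), (18) and (19), it yields
$$\gamma_\alpha X_\alpha\le C_k\max_i\Big|\chi(t_{i+k})\Big(\sum_\beta\Gamma^i_{\alpha\beta}s_{\beta i}-\gamma_\alpha s_{\alpha i}\Big)\Big|+Cd.$$
The terms with $\beta$ not flat are $O(d)$ by the first part. On the flat indices, the orthogonality condition makes $\Gamma^i$ as close to $\operatorname{diag}(\gamma_\alpha)$ as we wish when $\mathcal O,\varepsilon,\delta$ are small. Since $C_k$ depends only on $k$, we obtain $\max X_\alpha\le\frac12\max X_\alpha+Cd$, with maxima over the flat indices. □

## 5. Passage to the Limit in the Primal and Dual Problems

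**Theorem 5.1.** *Let the extremal be regular. There is $\varepsilon>0$ such that, for all small $\delta$, problem $(P_{DA})$ has exactly one extremal $(x^\delta,p^\delta,\mu^\delta)$ with $\operatorname{dist}\le\varepsilon$. The trajectory $x^\delta$ is a strict local minimizer, $\mu^\delta\to\tilde\mu$ weakly\*, and*
$$\|x^\delta-\tilde x\|_{k-1,\infty}+\|\Delta^kx^\delta-\tilde x^{(k)}\|_2+\|p^\delta-\tilde p\|_2\le C\delta .$$

*Proof.* Parametrize complementarity by $\mu=\omega^+$, $y=\omega^-$, where $\omega\in\mathbb R^{m(N+1)}$. Conditions $(a_\delta)$–$(c_\delta)$ then define a continuous map $\Theta:(x,p,\omega)\mapsto\sigma$. Since $Jx_0=\zeta$ is fixed, its domain and target have equal dimension.

Let $U$ be the open set where $\operatorname{dist}<\varepsilon$ and $\|\Theta\|<\varepsilon$. Its closure is compact by Lemma 4.2. By (13) and (17), $\Theta$ is injective on this closure. Invariance of domain shows that $\Theta(U)$ is open and that $\Theta^{-1}$ is continuous on it.

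Follow a segment starting at $\hat\sigma$ and contained in $\{\|\sigma\|<\varepsilon\}$. By compactness, it can leave $\Theta(U)$ only if $\operatorname{dist}$ approaches $\varepsilon$ along its preimage. On the segment from $\hat\sigma$ to $0$ this is impossible: (17) and $\|\cdot\|_\infty\le\delta^{-1/2}\|\cdot\|_2$ give $\operatorname{dist}\le C\delta^{1/2}$. So the discrete extremal exists and is unique. The convergence statements follow from (17), (13) and Proposition 4.1.

Minimality in the convex case is proved in Theorem 5.3. In the other case, fix $\delta$ and apply Lemma 4.3 with both solutions equal to the discrete extremal and $R'=R+\kappa\,\mathrm{Id}$. Let $x^\delta+\eta$ be feasible, with $\eta$ small. Put
$$\pi=(R')^{-1}(\Delta^k\eta-AJ\eta),\qquad u=(R')^{1/2}\pi.$$
Feasibility gives $\langle p^\delta+\pi,\Delta^k(x^\delta+\eta)\rangle\le H(J(x^\delta+\eta),p^\delta+\pi,t)$. Expand this to second order, using $\langle p^\delta,\Delta^kx^\delta\rangle=H(Jx^\delta,p^\delta,t)$. At each node we obtain
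$$\langle p^\delta,\Delta^k\eta\rangle-\langle H_z,J\eta\rangle+\tfrac12|u|^2-\tfrac12\langle SJ\eta,J\eta\rangle\le o(|\eta|^2).$$
Sum over the nodes and use $(b_\delta)$ and $(c_\delta)$. The increase of the cost is at least
$$\tfrac12\|u\|_2^2+\tfrac12\mathcal B(\eta,\eta)+\sum_{\alpha,j}\mu^\delta_{\alpha j}|g_\alpha(x_j^\delta+\eta_j,t_j)|+o(|\eta|^2).$$
On the support of $\mu^\delta_\alpha$ we have $|g_\alpha|\ge\frac\rho2g_\alpha^2=\frac\rho2\langle c_\alpha,\eta\rangle^2+o(|\eta|^2)$. By (16), the increase is positive for small $\eta\ne0$. □

We now come to the main result.

**Theorem 5.2.** *Let $k\ge2$ and let the extremal be regular. Suppose that $m=1$ or, more generally, that the orthogonality condition holds. Then there are $\varepsilon,\varepsilon_1,\delta_0,C>0$ with the following properties.*

**(i)** *For $\delta\le\delta_0$ the discrete extremal satisfies*
$$\max_{0\le l\le k}\max_i|\Delta^lx^\delta_i-\tilde x^{(l)}(t_i)|+\max_i|p^\delta_i-\tilde p(t_i)|\le C\delta. \tag{20}$$

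**(ii)** *For $\delta\le\delta_0$ and $\|\sigma\|\le\varepsilon_1$, conditions $(a_\delta)$–$(c_\delta)$ have exactly one solution with $\operatorname{dist}\le\varepsilon$. Any two of these solutions satisfy*
$$\|x^1-x^2\|_{k,\infty}+\|p^1-p^2\|_\infty\le C\|\sigma^1-\sigma^2\|. \tag{21}$$

**(iii)** *Let $a,b$ be Lipschitz, $r\in W^{k+1,\infty}$ and $\|\sigma\|\le\varepsilon_1/2$. Then $(a)$–$(c)$ have exactly one solution with $\operatorname{dist}\le\varepsilon/2$. These solutions also satisfy (21), with $C$ independent of the Lipschitz constants of $a$, $b$ and $r^{(k)}$.*

*Proof.* Fix $\delta$ and $\sigma^1\in\Theta(U)$. If $\sigma^2$ is close enough to $\sigma^1$, continuity of $\Theta^{-1}$ gives $y^2>0$ wherever $y^1>0$. Both multipliers vanish at these nodes, so Proposition 4.3 applies.

Thus (21) holds between each point of $\Theta(U)$ and all sufficiently close points, with one constant independent of $\delta$. Covering a segment by such neighbourhoods shows that (21) holds along every segment contained in $\Theta(U)$.

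Along the preimage of the segment from $\hat\sigma$ to $\sigma$ we therefore have $\operatorname{dist}\le C(\|\sigma\|+\delta)$. Choose $\varepsilon_1<\varepsilon$ and $\delta_0$ so that this is at most $\varepsilon/2$. The segment then cannot leave $\Theta(U)$. Hence $\Theta(U)$ contains the ball $\|\sigma\|\le\varepsilon_1$, which proves (ii). Taking $\sigma^1=0$ and $\sigma^2=\hat\sigma$ proves (i).

For (iii), solve the discrete conditions with the sampled perturbation. By (4), (9) and the mass bound, the resulting $p$ are Lipschitz uniformly in $\delta$. So are the jets of $x$. Along a subsequence these converge uniformly and the multipliers converge weakly*. By $(a_\delta)$, the $k$th differences converge uniformly too. Passing to the limit in $(a_\delta)$, (9) and $(c_\delta)$ gives a solution of $(a)$–$(c)$ with $\operatorname{dist}\le\varepsilon/2$.

Given any two such solutions, apply Proposition 4.1 to each. For small $\delta$ the resulting discrete solutions fall under (ii). Letting $\delta\to0$ in (21) gives the continuous estimate, and with it uniqueness of $x$ and $p$. Uniqueness of $\mu$ follows in the same way from (13) and (17). □

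For convex problems, consider the dual problem
$$(P_C^*)\qquad\sup_{p,\ \mu\ge0}\ \inf_{x,w}\Big\{\varphi(Jx(1))+\int_0^1\langle p,x^{(k)}-w\rangle\,dt+\sum_\alpha\int g_\alpha(x,t)\,d\mu_\alpha\Big\}.$$
Here $p$ is continuous, $x\in W^{k,1}$ with $Jx(0)=\zeta$, and $w\in L^1$ with $w\in F(Jx,t)$ a.e. Let $(P_{DA}^*)$ be its discrete analogue. These are Lagrangian forms of the duals that [13] expresses through conjugate functions.

**Theorem 5.3.** *Suppose that $(P_C)$ is convex and has a regular extremal. Then this extremal solves $(P_C)$ and $(P_C^*)$ with no duality gap. For small $\delta$, problems $(P_{DA})$ and $(P_{DA}^*)$ have the unique solutions $x^\delta$ and $(p^\delta,\mu^\delta)$. Their common value is within $C\delta$ of the continuous value. Under the orthogonality condition these solutions satisfy (20).*

*Proof.* Taking $w=x^{(k)}$ for a feasible $x$ gives weak duality. For any $w\in F(Jx,t)$, concavity of $H$ in $z$ gives
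$$\langle\tilde p,w\rangle\le\langle\tilde p,\tilde x^{(k)}\rangle+\langle H_z,J(x-\tilde x)\rangle.$$
Combine this with convexity of $\varphi$ and $g_\alpha$, condition $(c)$, and condition $(b)$ for $\eta=x-\tilde x$. The dual objective at $(\tilde p,\tilde\mu)$ is then at least $\varphi(J\tilde x(1))$. So there is no gap. The same argument applies to the discrete extremal, and Theorem 5.1 gives the estimate of the values.

Now take any optimal discrete primal–dual pair. Equality in weak duality gives $(c_\delta)$ and shows that $(x,\Delta^kx)$ attains the inner infimum. If the pair lies in the tube, minimization in $w$ gives $(a_\delta)$, and minimization in $x$ then gives $(b_\delta)$. Hence every optimal pair close to the discrete extremal coincides with it. Both solution sets are convex, so both are singletons. The last assertion is Theorem 5.2(i). □

**Example 5.1.** Consider
$$\inf\int_0^1\Big(x+\tfrac12(x^{(k)})^2\Big)dt,\qquad x\ge0,$$
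with a fixed initial jet and $x(0)>0$. Strong convexity gives a solution, and Slater's condition gives a multiplier. In the Mayer form of Remark 2.1 we have $H=p_0x-p^2/(2p_0)$ near $p_0=-1$, and $\Gamma=1$. Theorems 5.2 and 5.3 therefore apply for every $k\ge2$ and all such initial data. For $k=3$ this is the problem of Robbins [16], in which chattering occurs.

**Example 5.2.** The order in (20) is sharp for every $k$. For $F=\{t\}$ and an inactive constraint,
$$\Delta^{k-1}x_i^\delta-\tilde x^{(k-1)}(t_i)=-\delta t_i/2.$$
More accurate integration need not improve the uniform rate. Take $k=2$ and minimize $\frac12\int_0^1(x''-f)^2dt$, where $f=2-(\frac12-t)_+$, subject to $x\ge0$, $x(0)=\frac14$, $x'(0)=-1$. The solution is $\tilde x=(t-\frac12)^2$, and its multiplier is the unit mass at $\frac12$.

Keep the exact dynamics and cost, but impose the constraint only at the nodes, with $N$ odd. Then $x''-f$ is affine on the grid interval centred at $\frac12$, whereas $\tilde x''-f=(\frac12-t)_+$. The uniform error of the second derivative is at least $\delta/8$.

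## 6. Conclusion

For regular extremals of inclusions of any order $k\ge2$, the discrete Euler–Lagrange conditions have solutions converging to the continuous one with order one in $L^2$. With one state constraint, or under the orthogonality condition, the convergence has order one in the uniform norm and the extremal is Lipschitz stable in that norm. For convex problems with a regular extremal, this justifies the formal passage from the discrete dual problem to the continuous one. The uniform estimate for coupled constraints that are flat at the same instant is not decided here. Terminal constraints and Hamiltonians without a Lipschitz gradient also remain to be treated.

## References

[1] R. Baier, I.A. Chahma and F. Lempio, Stability and convergence of Euler's method for state-constrained differential inclusions, *SIAM J. Optim.*, **18** (2007), 1004–1026.

[2] A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.*, **139** (1990), 165–170.

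[3] J.F. Bonnans and A. Festa, Error estimates for the Euler discretization of an optimal control problem with first-order state constraints, *SIAM J. Numer. Anal.*, **55** (2017), 445–471.

[4] J.F. Bonnans and A. Hermant, Well-posedness of the shooting algorithm for state constrained optimal control problems with a single constraint and control, *SIAM J. Control Optim.*, **46** (2007), 1398–1430.

[5] C. de Boor, How small can one make the derivatives of an interpolating function?, *J. Approx. Theory*, **13** (1975), 105–116.

[6] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] S. Demko, Inverses of band matrices and local convergence of spline projections, *SIAM J. Numer. Anal.*, **14** (1977), 616–619.

[8] R.A. DeVore and G.G. Lorentz, *Constructive Approximation*, Springer, Berlin, 1993.

[9] A.L. Dontchev and W.W. Hager, Lipschitzian stability for state constrained nonlinear optimal control, *SIAM J. Control Optim.*, **36** (1998), 698–718.

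[10] A.L. Dontchev and W.W. Hager, The Euler approximation in state constrained optimal control, *Math. Comp.*, **70** (2001), 173–203.

[11] A. Hermant, Stability analysis of optimal control problems with a second-order state constraint, *SIAM J. Optim.*, **20** (2009), 104–129.

[12] T.M. Lebair and J. Shen, Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation, arXiv preprint, 2016.

[13] E.N. Mahmudov, Infimal convolution and duality in convex optimal control problems with second order evolution differential inclusions, arXiv preprint, 2019.

[14] E.N. Mahmudov, Infimal convolution and duality in problems with third-order discrete and differential inclusions, *J. Optim. Theory Appl.*, **184** (2020), 781–809.

[15] J. Rieger, The Euler scheme for state constrained ordinary differential inclusions, arXiv:1506.01912.

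[16] H.M. Robbins, Junction phenomena for optimal control with state-variable inequality constraints of third order, *J. Optim. Theory Appl.*, **31** (1980), 85–99.

[17] S.M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.*, **5** (1980), 43–62.

[18] A.Yu. Shadrin, The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture, *Acta Math.*, **187** (2001), 59–137.
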